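# Coordinatewise Linearization of Group Penalties Can Prevent Consistent Selection of Random Effects

Claude

*Autonomous unpublished manuscript*

**Summary.** Ibrahim, Zhu, Garcia, and Guo (2011, *Biometrics* **67**, 495–503) select random effects by penalizing the rows of a Cholesky factor. Their oracle theorem concerns the maximizer of the penalized likelihood, whereas their EM algorithm replaces each row penalty by a weighted LASSO penalty. We show that the theorem cannot be extended to the algorithm.

We study balanced Gaussian linear mixed models with known error variance, unpenalized fixed effects, and one null random effect listed last. The algorithm starts at the maximum likelihood estimate. With the adaptive LASSO and an exact E-step, there is an open set of models in which the null effect survives every iteration with probability bounded away from zero, uniformly over all large $n$ and all small nonrandom penalty parameters $\lambda$. This set contains a balanced version of that article's simulation design. In contrast, the maximizer and a groupwise EM algorithm have the oracle property whenever $n^{-3/4}\ll\lambda\ll n^{-1/2}$. In this range we find the exact limiting probability of failure for orthogonal designs with independent random effects.

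With a Monte Carlo E-step, the limiting probability of failure is at least one half in every model of the class, for both the adaptive LASSO and SCAD, under explicit bounds on the penalty parameters and the number of iterations.

**Key words:** Adaptive LASSO; Cholesky decomposition; EM algorithm; Local linear approximation; Oracle property; Random effects selection.

## 1. Introduction

Penalized likelihood allows random effects to be selected without fitting every candidate covariance structure (Bondell, Krishna, and Ghosh, 2010; Müller, Scealy, and Welsh, 2013). Ibrahim et al. (2011), hereafter IZGG, apply the SCAD penalty (Fan and Li, 2001) or the adaptive LASSO penalty (ALASSO; Zou, 2006) to the norm of each row of a Cholesky factor. Their Theorem 1 asserts that the resulting estimator is sparse, root-$n$ consistent, and asymptotically normal. To compute it, they linearize each row penalty in the absolute values of its entries, so that every M-step becomes a LASSO problem.

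A natural improvement would be to prove the same properties for the computed estimator. For ungrouped penalties, Zou and Li (2008) obtained the oracle property after one step of local linear approximation. Fan, Xue, and Zou (2014) showed that the iteration reaches the oracle estimator from a suitable starting value. In these algorithms, as in those of Hunter and Li (2005), the approximation lies above the penalty. The approximation of IZGG lies below the ALASSO row penalty. This alone does not settle the matter, since it is tangent to the penalty and the starting value is consistent.

We show that the improvement is impossible. On an open set of Gaussian models, no nonrandom sequence $\lambda_n\to0$ and no stopping rule make the ALASSO iteration consistent for selection when it starts at the maximum likelihood estimate (MLE). We know of no earlier statistical analysis of this iteration. Yoshida and Yoshida (2022) give an inconsistent penalized selector for a linear mixed model, but there the optimizer itself fails. Here the optimizer has the oracle property. So does EM with a groupwise M-step, of the kind used by Breheny and Huang (2015) and Heiling et al. (2023).

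The mechanism is as follows. A zero entry of a nonzero row receives no penalty at the next step. If only part of a small row is removed, that part therefore returns while the rest is removed, and this can continue forever. The main task is to show that data from the model lead the algorithm into this state.

We build on two known facts. The MLE of a null variance is on the boundary with limiting probability one half (Self and Liang, 1987). Otherwise its square root has order $n^{-1/4}$, because the information is singular (Rotnitzky et al., 2000; see also Ekvall and Bottai, 2022). In the oracle range of $\lambda$, the diagonal entry of the null row then falls to zero in many nearly equal steps. We solve the limiting recursion for the other entries and show that the length of the last, incomplete step decides which of them survive.

Section 2 defines the model and the algorithms. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Proofs are in the Appendix.

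## 2. Random Effects Selection in Balanced Mixed Models

### 2.1 Model Formulation

For $i=1,\ldots,n$, let
$$y_i=Z_i\beta+Z_i\Gamma b_i+\sigma\epsilon_i ,$$
where the $b_i$ and $\epsilon_i$ are independent standard normal vectors and $\sigma$ is known. The $q\times q$ matrix $\Gamma$ is lower triangular with rows $\gamma_1,\ldots,\gamma_q$, and $D=\Gamma\Gamma^T$. The design is balanced: $Z_i^TZ_i=\sigma^2K$ for a positive definite $K$. Put $T=K^{-1}$ and $r=q-1\ge1$. The true factor is
$$\Gamma^*=\begin{pmatrix}L^*&0\\0&0\end{pmatrix},$$
where $L^*$ is $r\times r$ with positive diagonal. We identify a model with the pair $(K,L^*)$.

The vectors $v_i=(Z_i^TZ_i)^{-1}Z_i^Ty_i$ are sufficient and have law $N(\beta,V)$, where $V=D+T$. Let $\bar v$ and $S$ be their sample mean and covariance, with divisor $n$. We do not penalize $\beta$ and hold it at $\bar v$. This value is optimal for every $\Gamma$, and an exact EM step leaves it unchanged. Up to a constant, the penalized log-likelihood is
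$$-\frac n2\{\log\det V+\operatorname{tr}(V^{-1}S)\}-n\sum_{k=1}^q\phi_k(\|\gamma_k\|).\tag{1}$$

Let $\hat\Gamma$ be the unpenalized MLE and $\tilde\Gamma$ the oracle MLE under $\gamma_q=0$. All maximizers are taken with nonnegative diagonal. Following IZGG, the ALASSO penalty is $\phi_k(t)=\lambda\sqrt k\,t/\|\hat\gamma_k\|$. The SCAD penalty has parameter $\lambda\sqrt k$, so $\phi_k'$ equals $\lambda\sqrt k$ on $(0,\lambda\sqrt k]$ and vanishes beyond $3.7\lambda\sqrt k$.

### 2.2 Coordinatewise and Groupwise EM Algorithms

At the current value $\Gamma$, put $\Omega=V^{-1}(S-V)V^{-1}$. The exact E-step gives the conditional expectations of $n^{-1}\sum b_ib_i^T$ and $n^{-1}\sum(v_i-\bar v)b_i^T$:
$$H=I+\Gamma^T\Omega\Gamma,\qquad F=SV^{-1}\Gamma=\Gamma H+T\Omega\Gamma.\tag{2}$$
The Monte Carlo E-step replaces these by averages over $M\ge1$ fresh independent posterior draws for each subject. The number $M$ may depend on $n$.

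The **coordinatewise algorithm** takes as its next iterate the lower triangular minimizer $\Gamma^+$ of
$$\frac12\operatorname{tr}(\Gamma^{+T}K\Gamma^+H)-\operatorname{tr}(\Gamma^{+T}KF)+\sum_{t\le k}w_{kt}|\Gamma^+_{kt}|,\tag{3}$$
where
$$w_{kt}=W_k\,|\Gamma_{kt}|/\|\gamma_k\|,\qquad W_k=\phi_k'(\|\gamma_k\|).$$
A row that is entirely zero stays zero. This is equation (10) of IZGG, with its leading factor read as the derivative, as a linear approximation requires. Their quadratic approximation of the $Q$-function is exact in our model.

The **groupwise algorithm** replaces the last sum in (3) by $\sum_kW_k\|\gamma_k^+\|$. Both algorithms start at $\Gamma^{(0)}=\hat\Gamma$. Let
$$\tau=\inf\{s:\gamma_q^{(s)}=0\}$$
be the iteration at which the null effect is removed.

## 3. Theoretical Results

We begin with a benchmark for the range
$$n^{3/4}\lambda\to\infty,\qquad n^{1/2}\lambda\to0.\tag{4}$$

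**Theorem 1.** *Consider any model of Section 2.1 with the ALASSO penalty, and assume (4).*

*(i) Every global maximizer of (1) has zero last row with probability tending to one, and differs from $\tilde\Gamma$ by $o_p(n^{-1/2})$.*

*(ii) The groupwise algorithm with exact E-step satisfies $\limsup_s\|\Gamma^{(s)}-\tilde\Gamma\|=o_p(n^{-1/2})$. With $\kappa=K_{qq}T_{qq}$,*
$$\sqrt n\,\lambda\,\tau\ \xrightarrow{d}\ \kappa\sqrt{2/q}\,\max\{N(0,1),0\}.$$

To describe the coordinatewise algorithm, let $K_0$ be the leading $r\times r$ block of $K$ and define
$$R=(I+L^{*T}K_0L^*)^{-1}.$$
This is the posterior covariance of the first $r$ entries of $b_i$ at the true parameter. Its eigenvalues lie in $(0,1)$. For $J\subset\{1,\ldots,r\}$, let $P_J$ be the coordinate projection and put
$$R_J=P_JRP_{J^c}+P_{J^c}RP_J.$$
Then $\|R_J\|<1$ in operator norm. Let $l^T$ be the last row of $L^*$. We use three conditions.

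- **(C1)** $T_{qk}=0$ for all $k<r$.
- **(C2)** $R$ is not a multiple of the identity and has an eigenvector with no zero entry.
- **(C3)** $T_{qr}\ne0$, and for $J=\{r\}$ none of the vectors $\sum_{j=0}^sR_J^jl$, $s=0,1,\ldots,\infty$, has a zero entry.

Condition (C1) holds if the null covariate is orthogonal to the others. It also holds, with $T_{qr}\ne0$, if $K$ is a nondiagonal first-order autoregressive matrix. Whenever $q\ge3$ and $T_{qr}\ne0$, conditions (C2) and (C3) hold for almost every $L^*$, as shown at the end of Appendix A.5.

**Theorem 2.** *Suppose that a model satisfies (C1)–(C3). There are a neighborhood of that model and constants $c,\lambda_0,n_0>0$ with the following property. For every model in the neighborhood, every $n\ge n_0$, and every nonrandom $\lambda\in[0,\lambda_0]$, the coordinatewise ALASSO algorithm with exact E-step satisfies*
$$P\Big(\inf_{s\ge0}\|\gamma_q^{(s)}\|\ge c\,n^{-1/2}\Big)\ge c.$$

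The event in Theorem 2 involves all iterations, so no stopping rule can help. Neither can rounding to zero the rows whose norm is below a tolerance of order $o(n^{-1/2})$. The models in the neighborhood need not satisfy (C1).

In the range (4) we can describe the failure precisely. For $\rho\in(0,1)$, let $f_\rho\in(0,1)$ solve
$$(1-f)\sum_{i=1}^\infty\frac{\kappa(\kappa+\rho)\cdots\{\kappa+(i-1)\rho\}}{i!\,(i-1+f)}=1.\tag{5}$$
The left side decreases strictly from $\infty$ to $0$ in $f$ and increases strictly in $\rho$. Hence $f_\rho$ is unique and strictly increasing in $\rho$. Let $\mathcal C$ be the event that $\tau=\infty$ and the support of $\gamma_q^{(s)}$ eventually alternates between two disjoint nonempty sets.

**Theorem 3.** *Assume (C1) and (4), and use the coordinatewise ALASSO algorithm with exact E-step.*

*(i) If (C2) holds, then $\liminf_nP(\mathcal C)>0$.*

*(ii) If $R$ is diagonal with extreme diagonal entries $\rho_{\min}$ and $\rho_{\max}$, then*
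$$\lim_nP(\tau=\infty)=\lim_nP(\mathcal C)=\tfrac12\,(f_{\rho_{\max}}-f_{\rho_{\min}}).$$

The limit in (ii) is the same throughout the range (4). Since the E-step is exact, the failure cannot be attributed to simulation error. Simulation causes a further failure, which needs no condition on $(K,L^*)$ and also affects SCAD.

**Theorem 4.** *Consider any model of Section 2.1. Let $\mathcal G_n$ be a finite nonrandom set of penalty parameters with smallest element $\lambda_n$ and largest element tending to zero. Put $\omega_n=\min(1,\sqrt n\lambda_n)$ for ALASSO and $\omega_n=\lambda_n$ for SCAD. Suppose that*
$$\sqrt n\,\omega_n\to\infty,\qquad\log(s_n|\mathcal G_n|)=o(nM\omega_n^2).$$
*Run the coordinatewise algorithm with Monte Carlo E-step from $\hat\Gamma$ for each $\lambda\in\mathcal G_n$. Then*
$$\liminf_nP(\tau>s_n\text{ for every }\lambda\in\mathcal G_n)\ge\tfrac12 .$$

Consequently, no criterion that chooses among these runs is consistent. Theorem 4 already applies to a random intercept with one null random slope.

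## 4. Examples

The simulation study of IZGG uses 12 observations per subject, $\sigma\in\{1,3\}$, and autoregressive correlation $1/2$ for both the covariates and three active random effects. Replace each Gram matrix by its expectation and take one null random effect. Then $q=4$ and
$$K_{jk}=12\sigma^{-2}2^{-|j-k|},\qquad (L^*L^{*T})_{jk}=2^{-|j-k|}.$$
The matrix $T$ is tridiagonal with $T_{43}\ne0$, so (C1) holds. Moreover,
$$L^{*T}K_0L^*=\frac{3}{4\sigma^2}\begin{pmatrix}33&12\sqrt3&6\sqrt3\\12\sqrt3&21&12\\6\sqrt3&12&12\end{pmatrix}.$$
This matrix has positive entries, so its Perron eigenvector gives (C2).

The vector $l=(1/4,\sqrt3/4,\sqrt3/2)^T$ has unit length. To three decimals, $(R_{13},R_{23})$ equals $(0.010,-0.114)$ for $\sigma=1$ and $(-0.055,-0.190)$ for $\sigma=3$. In both cases $\|R_{\{3\}}\|<1/5$. Each vector in (C3) is therefore at distance less than $1/4$ from $l$ and has no zero entry. Theorem 2 applies at both noise levels.

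If instead $K$ and $L^*$ are diagonal, then $\kappa=1$ and $R_{tt}=1/(1+K_{tt}D^*_{tt})$. Equation (5) gives $f_{0+}\approx0.550$, $f_{1/2}\approx0.599$, and $f_{1-}=1$. By Theorem 3, selection in the range (4) is consistent if and only if all active effects have the same signal-to-noise ratio $K_{tt}D^*_{tt}$. The supremum of the limiting failure probability over these models is about $0.225$.

## 5. Discussion

The weights in (3) are forced by two requirements. Matching the gradient of the row penalty determines them at rows with no zero entry. Continuity then assigns weight zero to a zero entry of a nonzero row. A repair must give up one of these requirements or change the form of the step. Theorem 1 shows that keeping the row norm in the M-step is enough.

Our results concern the update (3), started at the MLE and used without a line search. They do not describe implementations with other starting values or added safeguards, and so do not contradict the simulation results reported by IZGG. Theorem 2 treats nonrandom $\lambda$. With an exact E-step, we do not rule out that a fine search over $\lambda$ finds a successful run. Theorem 2 is also specific to ALASSO. For SCAD with an exact E-step and $\lambda\to0$, the null effect is removed with probability tending to one if and only if $n^{1/4}\lambda\to\infty$ (Appendix A.6).

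## Appendix

### A.1 One Step of the Algorithms

Write
$$\Gamma=\begin{pmatrix}L&0\\x^T&g\end{pmatrix}.$$
Let $B$ consist of the first $r$ columns of $\Gamma$, and put $h=B-B^*$ and $\|h\|_K^2=\operatorname{tr}(h^TKh)$. Let $e_q$ be the last coordinate vector. Let $\eta$ bound the Monte Carlo errors in $H$ and $F$, with $\eta=0$ for the exact E-step. Constants can be taken uniform over a neighborhood of the model.

By (2), the optimality condition for either algorithm is
$$K(\Gamma^+-\Gamma)H=\Omega\Gamma+O(\eta)-U+\Lambda.\tag{A.1}$$
Here $\Lambda$ is a strictly upper triangular multiplier and $U$ is a lower triangular subgradient of the penalty. Thus $U_{kt}\Gamma^+_{kt}\ge0$, and row $k$ of $U$ has norm at most $W_k$ unless that row of $\Gamma$ is frozen at zero. In the coordinatewise algorithm, $|U_{kt}|<w_{kt}$ implies $\Gamma^+_{kt}=0$. Let $U_B$ and $\Lambda_B$ denote the first $r$ columns.

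**Lemma 1.** *Put $\delta=\|S-V^*\|+g^2+\max_{k\le r}W_k+\eta$ and $d=\delta+\|h\|$. There is $\vartheta<1$ such that, for small $d$ and any $W_q$,*
$$\|h^+\|_K\le\vartheta\|h\|_K+C\delta,\qquad\|U_B\|+\|\Lambda_B\|\le Cd,\tag{A.2}$$
$$\{K_{qq}+O(d)\}(g^+-g)=-U_{qq}+O(d|g|+\eta).\tag{A.3}$$
*In particular, $|g^+|+|U_{qq}|\le C(|g|+\eta)$. If $\eta=0$, then*
$$x^+=Rx+B^{*T}V^{*-1}(S-V^*-g^2I)e_q-(U_B-\Lambda_B)^TTe_q+O(d^2).\tag{A.4}$$

*Proof.* We have
$$S-V=S-V^*-(hB^{*T}+B^*h^T)-hh^T-g^2e_qe_q^T,$$
so $\Omega=O(d)$ and $H=I+O(d)$. Take the inner product of (A.1) with $\Gamma^+-\Gamma^*$. The multiplier drops out, and the last row of $-U$ contributes a nonpositive term. It follows that $\Gamma^+$ is bounded.

The last column of $\Gamma$ is $ge_q$, so $H_{tq}=O(d|g|+\eta)$ for $t\le r$. Entry $(q,q)$ of (A.1) now gives (A.3). The bound following (A.3) holds because $U_{qq}g^+\ge0$.

The first $r$ columns of (A.1) give
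$$\begin{aligned}K(h^+-h)={}&V^{*-1}\{S-V^*-g^2e_qe_q^T-hB^{*T}-B^*h^T\}V^{*-1}B^*\\&-U_B+\Lambda_B+O(d\|h^+\|+d^2+\eta).\end{aligned}\tag{A.5}$$
On matrices $h$ that vanish above the diagonal, the part linear in $h$ is minus the operator of the quadratic form
$$\mathcal I(h)=\tfrac12\|V^{*-1/2}(hB^{*T}+B^*h^T)V^{*-1/2}\|_F^2.$$
This form is positive definite because $L^*$ is triangular and invertible. Since $V^{*-1}\preceq K$ and $B^{*T}V^{*-1}B^*=I-R\prec I$, we also have $\mathcal I(h)<2\|h\|_K^2$ for $h\ne0$. The linear part of the step is therefore a strict contraction in $\|\cdot\|_K$, as is usual for EM (Dempster, Laird, and Rubin, 1977).

Take the inner product of (A.5) with $h^+$ and again discard the last row of $-U_B$. For small $d$ this gives the first bound in (A.2). The second follows from (A.5), because $U_B$ and $\Lambda_B$ have disjoint supports.

Finally, multiply (A.5) on the left by $e_q^TT$. The identities $e_q^TTV^{*-1}=e_q^T$ and $e_q^TB^*=0$ give (A.4). ∎

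### A.2 The Starting Value and the Proof of Theorem 1

We allow the model to vary with $n$ and converge, as Theorem 2 will require. Put $G_n=\sqrt n(S-V^*)$. By the Wishart density formula, Stirling's formula, and Scheffé's lemma, the density of $G_n$ converges in $L^1$ to that of a nondegenerate centered Gaussian symmetric matrix $G$. In the limiting model, define
$$z=G_{qq},\qquad a=(I-R)^{-1}B^{*T}V^{*-1}Ge_q,\qquad\nu=B^{*T}V^{*-1}e_q.$$
Then $(a,z)$ is a nondegenerate Gaussian vector and $z\sim N(0,2T_{qq}^2)$. By Skorokhod's representation and Fatou's lemma, we may argue along fixed sequences $G_n\to G$ with $z\ne0$.

Whitening by $K^{1/2}$ shows that
$$\hat D=T^{1/2}(K^{1/2}SK^{1/2}-I)_+T^{1/2},$$
where the subscript denotes the positive part. This map is Lipschitz in $S$, so $\hat h$ and $\hat g^2$ are $O(n^{-1/2})$. If $z>0$, then eventually $\hat D=S-T$ and $\sqrt n\,\hat g^2\to z$. If $z<0$, then eventually $\hat D$ is singular and $\hat g=0$.

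The MLE also maximizes the likelihood over all square matrices $\Gamma$, so $\Omega\hat\Gamma=0$. Applying (A.4) with $U=\Lambda=0$ gives
$$\sqrt n\,\hat x\to\hat\xi=a-z_+(I-R)^{-1}\nu.\tag{A.6}$$
For ALASSO, it follows that $W_k=O(\lambda)$ for $k\le r$. Also, $W_q\asymp\lambda n^{1/4}$ when $z>0$, and $W_q\asymp\lambda n^{1/2}$ when $z<0$ and $a\ne0$.

*Proof of Theorem 1.* Under (4), $W_q\gg n^{-1/2}$. Comparing a maximizer of (1) with $\Gamma^*$ shows first that $D\to D^*$. Local strong concavity of the likelihood in $D$ then gives
$$c\|D-D^*\|^2\le C(n^{-1/2}+\lambda)\|D-D^*\|.$$
Hence $\Omega=O(n^{-1/2})$. If the last row were nonzero, stationarity would require $\|e_q^T\Omega\Gamma\|=W_q$, which is impossible for large $n$.

Next consider the groupwise algorithm. As long as $|g|\le\hat g$, (A.2) gives $d=O(n^{-1/2})$. If $\gamma_q^+\ne0$, the last row of $U$ has norm $W_q$, so (A.2) forces $|U_{qq}|=\{1+o(1)\}W_q$. By (A.3),
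$$|g^+|=|g|-\{1+o(1)\}W_q/K_{qq}.$$
The same equation (A.3) shows that the row can vanish only when $|g|\le\{1+o(1)\}W_q/K_{qq}$. Therefore
$$\tau=\{1+o(1)\}K_{qq}\hat g/W_q+O(1),$$
and $\sqrt n\lambda\tau\to K_{qq}z_+/\sqrt q$.

Once the last row is zero, restrict (A.5) to directions with zero last row. It becomes an affine contraction that does not involve $\lambda$, plus an error $o(n^{-1/2})$. The iterates eventually lie within $o(n^{-1/2})$ of the fixed point of this contraction. So do $\tilde\Gamma$ and the penalized maximizer, since each is root-$n$ consistent and satisfies the restricted equation with $h^+=h$. ∎

### A.3 Alternating Supports

In A.3–A.5 we use the coordinatewise ALASSO algorithm with exact E-step. We assume that $\lambda\to0$ and that the limiting model satisfies (C1). Passing to subsequences, put $d_n=n^{-1/2}$ if $\sqrt n\lambda$ is bounded, and $d_n=\lambda$ if $\sqrt n\lambda\to\infty$. Write $\operatorname{soft}(v,w)=\operatorname{sign}(v)(|v|-w)_+$, applied entrywise.

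Equation (A.3) reads
$$g^+=\operatorname{soft}\big[g\{1+O(d)\},\ \{1+O(d)\}w_{qq}/K_{qq}\big].\tag{A.7}$$
Thus $g=0$ implies $g^+=0$.

We claim that $0\le g\le\hat g$ and $d=O(d_n)$ at all iterations, provided that $z<0$ or $n\lambda\to\infty$. By (A.2), the bound on $g$ up to a given iteration implies the bound on $d$. If $z<0$, then $g$ is always zero. If $z>0$ and $n\lambda\to\infty$, then for $g>0$,
$$\frac{w_{qq}}g=\frac{W_q}{\|\gamma_q\|}\ge\frac{c\lambda n^{1/4}}{n^{-1/4}+\lambda}\gg d_n.$$
Hence $0\le g^+\le g$, and the claim follows by induction.

Rows $r$ and $q$ of $\Lambda_B$ vanish. Row $r$ of $U_B$ is $\lambda\sqrt r\,l^T/\|l\|^2+o(\lambda)$. Put $\mu=-T_{qr}\sqrt r\,l/\|l\|^2$. By (C1), (A.2), and (A.4), uniformly over the iterations before $\tau$,
$$x^+=\operatorname{soft}\Big\{Rx+n^{-1/2}(I-R)a-g^2\nu+\lambda\mu+o(d_n),\ \ T_{qq}W_q\frac{|x|}{\|\gamma_q\|}\Big\}.\tag{A.8}$$

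Let $J$ be a nonempty proper subset of $\{1,\ldots,r\}$. Put $J_k=J$ for even $k$ and $J_k=J^c$ for odd $k$. Given $p$, and $\chi_0$ supported on $J$, define $\chi_{k+1}=P_{J_{k+1}}(R\chi_k+p)$. Then
$$\chi_k=P_{J_k}\Big(R_J^k\chi_0+\sum_{j<k}R_J^jp\Big).\tag{A.9}$$
Call $(\chi_0,p)$ *regular* if $\inf_k\min_{t\in J_k}|\chi_{k,t}|>0$. Regularity is invariant under scaling and is an open condition, since $\|R_J\|<1$. It holds if none of these entries is zero and $(I-R_J)^{-1}p$ has no zero entry.

**Lemma 2.** *Suppose that $W_q/d_n\to\infty$ and $\{n^{-1/2}(I-R)a+\lambda\mu\}/d_n\to p$. Suppose that at some iteration, possibly depending on $n$, we have $g=0$, $x$ has support $J$, and $x/d_n\to\chi_0$. If $(\chi_0,p)$ is regular, then for large $n$ and every $k$, the support $k$ steps later is $J_k$ and $\|x\|\ge cd_n$.*

*Proof.* We use induction on $k$, keeping $\varepsilon_k=\|x/d_n-\chi_k\|$ below half the infimum in the definition of regularity. The entries in $J_k$ have exact order $d_n$, so their weights are at least $cW_q\gg d_n$. They become zero. The remaining entries have weight zero, so (A.8) gives $\varepsilon_{k+1}\le\|R\|\varepsilon_k+o(1)$, uniformly in $k$. Since $\|R\|<1$ and $\varepsilon_0=o(1)$, the induction closes. ∎

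### A.4 The Limiting Recursion

For $f\in(0,1)$ and $a\in\mathbb R^r$, consider
$$\xi_{j-1}=\operatorname{soft}\{R\xi_j+(I-R)a,\ \kappa|\xi_j|/(f+j)\},\qquad j\ge0.\tag{A.10}$$
Each step satisfies $\|\xi_{j-1}\|\le\|R\|\|\xi_j\|+\|a\|$. Its Lipschitz constant is at most $\|R\|+\kappa/(f+j)$, which is bounded away from one from below for large $j$. There is therefore a unique bounded solution. It is the limit, as $N\to\infty$, of the solutions started at $\xi_N=a$.

Say that $(f,a)$ *splits* if two conditions hold for this solution. First, in the step $j=0$, the entries in a nonempty proper set $J$ lie strictly above their thresholds in absolute value and the others lie strictly below. Second, $(\xi_{-1},(I-R)a)$ is regular.

**Lemma 3.** *(i) Under (C2), all pairs $(f,a)$ in some nonempty open set split.*

*(ii) Let $R=\operatorname{diag}(\rho_1,\ldots,\rho_r)$ and let $a$ have no zero entry. In the step $j=0$, entry $t$ lies strictly above its threshold if $f>f_{\rho_t}$ and strictly below if $f<f_{\rho_t}$. If $f$ differs from every $f_{\rho_t}$ and both cases occur, then $(f,a)$ splits.*

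*Proof.* Let $\pi_i=\pi_i(\rho)$ be the negative binomial probabilities defined by
$$\pi_0=(1-\rho)^{\kappa/\rho},\qquad(i+1)\pi_{i+1}=(\kappa+\rho i)\pi_i.$$
For $u>-1$, put
$$\Psi_\rho(u)=\pi_0+\sum_{i\ge1}\pi_i\frac{u}{u+i}.$$
For $u>0$ we have $\pi_0\le\Psi_\rho(u)\le1$ and
$$1-\Psi_\rho(u-1)=\sum_{i\ge0}\frac{(\kappa+\rho i)\pi_i}{u+i}=\frac\kappa u\Psi_\rho(u)+\rho\{1-\Psi_\rho(u)\}.$$
By (5), $\Psi_\rho(f-1)$ has the sign of $f-f_\rho$.

Define $\Psi_R$ by the spectral theorem. The preceding identity becomes
$$R\Psi_R(u)a+(I-R)a=\Psi_R(u-1)a+\frac\kappa u\Psi_R(u)a.$$
Suppose that the vectors $\Psi_R(f+j)a$, $j\ge0$, share one strict sign pattern. Then the bounded solution of (A.10) is $\xi_j=\Psi_R(f+j)a$ for $j\ge0$, and
$$\xi_{-1}=\operatorname{soft}(\zeta+\kappa\xi_0/f,\ \kappa|\xi_0|/f),\qquad\zeta=\Psi_R(f-1)a.\tag{A.11}$$

For diagonal $R$, the common sign pattern is that of $a$. The first argument in (A.11) also has this pattern, since it equals $R\xi_0+(I-R)a$. This gives the threshold statements in (ii). Regularity holds because $R_J=0$.

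For (i), let $Rv=\rho v$, where $v$ has no zero entry, and let $v'$ be an eigenvector with eigenvalue $\rho'\ne\rho$. In a neighborhood of $(f,a)=(f_\rho,v)$, all the vectors $\Psi_R(f+j)a$ have the signs of $v$, and $|\zeta_t|<\kappa|\xi_{0,t}|/f$ for every $t$. There, entry $t$ survives with value $\zeta_t$ if $v_t\zeta_t>0$, and lies strictly below its threshold if $v_t\zeta_t<0$.

At $(f_\rho,v+\varepsilon v')$ we have $\zeta=\varepsilon\Psi_{\rho'}(f_\rho-1)v'$. This is nonzero because $f_{\rho'}\ne f_\rho$. Since $v^Tv'=0$, the products $v_t\zeta_t$ take both signs, and they continue to do so on an open set.

It remains to exclude zeros. The following quantities all have the form
$$\alpha^T\Psi_R(f-1)a+\alpha'^Ta,\qquad(\alpha,\alpha')\ne0:$$
the entries of $\zeta$, the entries of $(I-R_J)^{-1}(I-R)a$, and the entries in $J_k$ of (A.9) with $\chi_0=P_J\zeta$ and $p=(I-R)a$. Here we use that $\sum_{j<k}R_J^j$ is invertible for $k\ge1$.

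Such a function is analytic on $(0,1)\times\mathbb R^r$. It is not identically zero, because $f\Psi_R(f-1)$ tends to the invertible matrix $-\pi_1(R)$ as $f\downarrow0$. These countably many functions are thus all nonzero almost everywhere. Some point of our open set therefore splits, and so does a neighborhood of that point. ∎

### A.5 Proofs of Theorems 3 and 2

*Proof of Theorem 3.* Let $f_n$ be the fractional part of
$$\frac{K_{qq}(S_{qq}-T_{qq})}{\lambda\sqrt q}=\frac{K_{qq}}{\lambda\sqrt{qn}}\,G_{n,qq}.$$
The coefficient on the right tends to infinity. The $L^1$ convergence of densities and the Riemann–Lebesgue lemma give $(G_n,f_n)\to(G,f)$ in law, where $f$ is uniform on $(0,1)$ and independent of $G$. This is Poincaré's argument of arbitrary functions. We now argue along sequences with $(G_n,f_n)\to(G,f)$ and $0<f<1$.

Suppose that $z<0$ and $a$ has no zero entry. Then $\hat g=0$, and by (A.6) every entry of $\hat x$ has weight at least $cW_q\gg n^{-1/2}$. Hence $\tau=1$.

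Suppose that $z>0$. Put $u_s=K_{qq}g^{(s)}/W_q$ and $\varepsilon_n=n^{-3/2}\lambda^{-2}\to0$. Then
$$u_0=\frac{K_{qq}\hat D_{qq}}{\lambda\sqrt q}+O\Big(\frac1{n\lambda}\Big)=N+f+o(1),\qquad N=\lfloor u_0\rfloor\to\infty.$$
Since $x=O(n^{-1/2})$, we have $g^{(s)}/\|\gamma_q^{(s)}\|=1+O(\varepsilon_n/u_s^2)$. By (A.7), while $u_s>0$,
$$u_{s+1}=\big[u_s-1+O\{n^{-1/2}(1+u_s)+\varepsilon_n/u_s^2\}\big]_+.$$
Now $n^{-1/2}N^2=O(\varepsilon_n)$ and $\sum_{j\ge0}(f+j)^{-2}<\infty$. Induction therefore gives $u_s=u_0-s+O(\varepsilon_n)$ uniformly for $s\le N$, and then $g^{(N+1)}=0$.

For fixed $j\ge0$, we have $u_{N-j}\to f+j$ and $\sqrt n\,(g^{(N-j)})^2\to0$. By (A.8), every subsequential limit of $(\sqrt n\,x^{(N-j)})_{j\ge-1}$ is a bounded solution of (A.10). Hence $\sqrt n\,x^{(N-j)}\to\xi_j$. An entry strictly below its limiting threshold is exactly zero for large $n$.

If $(f,a)$ splits, Lemma 2 shows that $\mathcal C$ occurs for large $n$. Since $g^{(s)}\ge cW_q$ for $s\le N$, we also obtain
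$$\liminf_n\ \sqrt n\,\inf_s\|\gamma_q^{(s)}\|>0.\tag{A.12}$$
Lemma 3(i) now proves part (i).

For part (ii), apply Lemma 3(ii). If $f<f_{\rho_{\min}}$, then $\tau=N+1$. If $f>f_{\rho_{\max}}$, every entry of $x^{(N+1)}$ has exact order $n^{-1/2}$ and weight at least $cW_q$, so $\tau=N+2$. Almost every remaining pair splits. Since $P(z>0)=1/2$, the formula follows. ∎

*Proof of Theorem 2.* If the theorem is false, there is a sequence of models converging to the given one, with $n\to\infty$, $\lambda\to0$, and $c_n\to0$, such that
$$P\big(\inf_s\|\gamma_q^{(s)}\|\ge c_nn^{-1/2}\big)\to0.$$
Along a subsequence, one of the five cases below holds. In each case we prove (A.12) on a set of limits with positive probability, which is a contradiction.

*Case 1: $n\lambda$ is bounded.* Take $z<0$ and $\|a\|\ge1$. Then $g=0$ throughout, and $\limsup\sqrt nW_q$ is bounded by a constant free of $a$. By (A.8),
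$$\|\sqrt n\,x^+-a\|\le\|R\|\,\|\sqrt n\,x-a\|+C+o(1),\tag{A.13}$$
with $C$ free of $a$. Together with (A.6), this gives (A.12) whenever $\|a\|$ is large enough.

*Case 2: $n\lambda\to\infty$ and $n^{3/4}\lambda$ is bounded.* Take $1<z<2$. The quantities $\sqrt nW_q$, $\sqrt n\,g^2$, and $\|\hat\xi-a\|$ have asymptotic bounds free of $a$. Thus (A.13) holds again, with the same conclusion.

*Case 3: (4) holds.* This is (A.12) in the preceding proof.

*Case 4: $\sqrt n\lambda\to c_0\in(0,\infty)$.* Fix a pair $(f,a^0)$ that splits. For an integer $N$, choose $z$ so that $K_{qq}z/(c_0\sqrt q)=N+f$, and set $a=ma^0$ with $m>0$. As before, $u_s\to N+f-s$ for $s\le N$, and $g^{(N+1)}=0$.

By (A.6) and (A.8), the limits of $\sqrt n\,x^{(s)}/m$ follow (A.10) for $a^0$, started at $\xi_N=a^0$, up to perturbations of order $(z+c_0)/m$. In Lemma 2 we have $p/m=(I-R)a^0+c_0\mu/m$. Choose $N$ large and then $m$ large. The strict threshold inequalities and regularity then hold at this $(a,z)$, and by continuity on a neighborhood of it. Lemma 2 gives (A.12).

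*Case 5: $\sqrt n\lambda\to\infty$.* Take $z>0$. Since $W_q\gg\hat g$, (A.7) gives $g^{(1)}=0$. For $t\le r$, the initial weights satisfy
$$w_{qt}/\lambda=\sqrt q\,|\hat x_t|/\hat D_{qq}\to\sqrt q\,|\hat\xi_t|/z.$$
They have the same order as the bias from shrinking the active rows, as in the irrepresentable condition of Zhao and Yu (2006). By (A.8),
$$x^{(1)}/\lambda\to\chi_0=\operatorname{soft}\big(\mu,\ T_{qq}\sqrt q\,|\hat\xi|/z\big).$$
Consider the open set on which $|\hat\xi_t|/z$ is large for $t<r$ and $|\hat\xi_r|/z$ is small. There $x^{(1)}$ has support $J=\{r\}$ for large $n$, and $\chi_0$ is close to $P_J\mu$.

For the pair $(P_J\mu,\mu)$, formula (A.9) equals $P_{J_k}\sum_{j\le k}R_J^j\mu$. This pair is regular by (C3), and hence so is $(\chi_0,\mu)$. Since $W_q/\lambda\to\infty$, Lemma 2 gives (A.12). ∎

*Genericity of the conditions.* Let $q\ge3$ and $T_{qr}\ne0$. By uniqueness of triangular factorization, $L^*\mapsto L^{*T}K_0L^*$ is a diffeomorphism onto the positive definite cone. Almost every symmetric matrix has simple eigenvalues and eigenvectors without zero entries, so (C2) holds almost everywhere. Each entry in (C3) is a rational function of $L^*$. It is not identically zero, because $R_J\to0$ as $L^*$ is scaled to zero. Hence (C3) also holds almost everywhere.

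### A.6 Proof of Theorem 4

Choose $\eta_n=o(\omega_n)$ such that
$$nM\eta_n^2/\{1+\log(s_n|\mathcal G_n|)\}\to\infty.$$
For bounded $\Gamma$ and $S$, the errors in $H$ and $F$ consist of Gaussian terms with variance $O\{1/(nM)\}$ and a centered Wishart average. Given the past, they exceed $\eta_n$ with probability at most $C\exp(-cnM\eta_n^2)$. By a union bound, we may assume that $\eta\le\eta_n$ in every run while its iterates remain bounded.

Take $z<0$ and $a\ne0$, an event of probability one half. Redefine $d_n=n^{-1/2}+\eta_n+\lambda$ for ALASSO and $d_n=n^{-1/2}+\eta_n$ for SCAD. Suppose that $h$ and $g$ are $O(d_n)$. Then $W_k=O(d_n)$ for $k\le r$, and $W_q/d_n\to\infty$, uniformly over $\mathcal G_n$.

We prove by induction that $\|h\|_K\le C_1d_n$, that $|g|\le C_2d_n$, and that $\gamma_q$ has both a zero and a nonzero entry. This holds at the start, where $\hat g=0$ and $\hat x\ne0$.

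The bound on $h$ persists by (A.2). We can choose $C_1$ independently of $C_2$, because $g^2=o(d_n)$. By Lemma 1, the last row of $U$ is $O(d_n)$. An entry of $\gamma_q$ with largest absolute value has weight at least $W_q/\sqrt q$, so it becomes zero. If that entry is $g$, then $g^+=0$. Otherwise $|g|\le\|x\|$, and $|g^+|\le C(\|x\|+\eta_n)\le C_2d_n$ for a suitable $C_2$.

It remains to show that $\gamma_q^+\ne0$ almost surely. For $n\ge2q$, the simulated pair $(H,F)$ has a joint density. Indeed, $F$ determines the projection of the matrix of draws onto the $q$-dimensional column space of the centered data, and $H$ adds the Gram matrix of the residual.

Let $t$ index a zero entry of $\gamma_q$, so that $w_{qt}=0$. The minimizer $\Gamma^\circ$ of (3) subject to a zero last row depends only on $H$ and the first $r$ rows of $KF$. It can be the unconstrained minimizer only if
$$(KF)_{qt}=(K\Gamma^\circ H)_{qt}.$$
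This event has probability zero, which completes the induction. ∎

*SCAD with an exact E-step.* Let $\lambda\to0$, so that the active rows have weight zero at $\hat\Gamma$ for large $n$. If $n^{1/4}\lambda\to\infty$, then by (A.6) the weights on $\hat x$ are of larger order than $n^{-1/2}$, and either $\hat g=0$ or $w_{qq}\gg\hat g$. Lemma 1 gives $\tau=1$. If $n^{1/4}\lambda$ is bounded along a subsequence, then for large $z$ we have $\|\hat\gamma_q\|>3.7\lambda\sqrt q$. All weights then vanish and $\hat\Gamma$ is a fixed point. This proves the statement in Section 5.
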